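\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bb}{\mathrm b}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tback}{t_{\mathrm{rel}}^{\mathrm{back}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
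\DeclareMathOperator{\Var}{Var}

\title{Exponential convergence of PDMP samplers\\ with arbitrary balanced boundary kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bierkens, Grazzi, Roberts and Schauer gave skew detailed balance as a sufficient condition for a piecewise deterministic sampler with walls and teleportation portals to keep its target stationary. We strengthen the conclusion to exponential convergence in $L^2$, and ask only that the boundary kernel preserve the flux. For finitely many regions, positive refreshment and a finite event rate, \emph{all} such kernels converge exponentially if and only if a Poincar\'e inequality along chords holds. No kernel appears in this inequality. The limit is the target exactly when the flux connects the regions. Under skew detailed balance the rate is explicit, and velocity reversal is the worst way to reflect. For regular densities the criterion holds on John domains and, with isotropic velocities, on no other bounded finitely connected plane domain. We deduce a worst-case bound for convex bodies that is sharp in the dimension, and exponential convergence for hard spheres with teleportation.
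\end{abstract}

\section{Overview}
\subsection{Introduction}
Samplers based on piecewise deterministic Markov processes (PDMP samplers) move along straight lines and change velocity at random times. If the target is discontinuous or constrained, a further kernel prescribes what happens at the boundary. Bierkens, Grazzi, Roberts and Schauer \cite{BGRS} allow this kernel to reflect the particle, let it through, or move it to a distant boundary point. Their main result \cite[Theorem 2.9]{BGRS} states that the target is stationary if the kernel satisfies skew detailed balance. They also give a sufficient condition for ergodicity, without a rate.

This leaves great freedom in the choice of kernel. We ask when stationarity is, for every such choice, accompanied by exponential convergence. The contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for all flux-preserving kernels to converge exponentially (Theorem~\ref{thm:main}). The kernels need only be measurable, and may be deterministic and non-local. We also characterise ergodicity.
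\item Under skew detailed balance, in the interior and at the boundary, we give an explicit rate. It separates the shape of the regions from the flux between them.
\item We prove that replacing reflections by velocity reversals cannot reduce the asymptotic variance of a function of the position (Theorem~\ref{thm:peskun}).
\item We relate the condition to the John property of the regions, in both directions (Theorem~\ref{thm:john}).
\item We bound the relaxation time on convex bodies uniformly in the kernel, sharply for the cube (Theorem~\ref{thm:convex}). We prove exponential convergence for the hard-sphere target of \cite{BGRS} with any flux-preserving portal (Theorem~\ref{thm:spheres}).
\end{itemize}

For kernels that change only the velocity, flux preservation is the invariance condition of Chevallier et al.\ \cite{CPWF}; see also \cite{Kos}. Our proof of stationarity uses the chain of post-event states, as in \cite{Costa}. The main novelty is in the convergence statements.

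Rates without boundaries are obtained in \cite{ADNR,LW}, and ergodicity of event-chain algorithms for hard spheres in \cite{MGM}. With boundaries, $L^2$ rates are known for specular reflection in convex domains \cite{EL} and for kinetic equations with Maxwell conditions \cite{BCMT}. The closest work is that of Dietert, H\'erau, Hutridurga and Mouhot \cite{DHHM}. They give sufficient conditions for exponential decay in smooth domains, for boundary operators that keep the position fixed and obey a compatibility inequality. They allow the refreshment to vanish in places, which we do not. We are not aware of earlier rates for teleportation, or of a necessary and sufficient condition covering all kernels.

Several tools are borrowed. The use of the divergence equation comes from \cite{AAMN,DHHM}. We pass from resolvent bounds to decay with a theorem of Wei \cite{Wei}; a related approach through singular values is developed in \cite{EL2}. Theorem~\ref{thm:peskun} is in the spirit of Andrieu and Livingstone \cite{AL}, but only one of our two processes has to be skew-reversible, and their generators need no common core. The treatment of convex bodies adapts the analysis of hit-and-run by Kook and Vempala \cite{KV}.

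\subsection{An illustrative example}
Take the uniform distribution on
\[
D_a=\{x\in\R^2: 0<x_1<1,\ |x_2|<x_1^a\},\qquad a\ge1,
\]
with Gaussian velocities refreshed at rate one. For every $a$, each flux-preserving kernel gives a stationary and ergodic sampler. For the triangle $D_1$, each of them converges exponentially. The same is true of two distant triangles joined by any portal that carries positive flux.

For $a>1$ the domain has a cusp. The kernel that reverses the velocity still satisfies skew detailed balance, but the convergence in $L^2$ is not exponential. Some geometric condition must therefore be added to the hypotheses of \cite{BGRS}. All these claims follow from Theorems~\ref{thm:main} and~\ref{thm:john}.

\subsection{Outline}
Sections~\ref{sec:blocks} and~\ref{sec:cond} define the samplers. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:peskun} compares asymptotic variances, and Section~\ref{sec:geom} gives geometric criteria. Section~\ref{sec:app} contains the applications and Section~\ref{sec:disc} some open directions. Technical proofs are in Appendix~\ref{app}.

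\section{PDMP samplers with balanced kernels}
Let $\Omega=\bigsqcup_{i\in K}\Omega_i$, where $K$ is countable and the \emph{regions} $\Omega_i\subset\R^d$ are non-empty, open and connected. The target is the probability measure $\mu(\mathrm dx)=e^{-\Psi(x)}\mathrm dx$, with $\Psi\in C^1(\Omega)$ and $e^{-\Psi}$ bounded on each region. The speed-up function $s\in C^1(\Omega)$ is positive. Put
\[
p=se^{-\Psi},\qquad A=s\nabla\Psi-\nabla s .
\]
The velocity law $\rho$ is a symmetric probability measure on a symmetric Borel set $\cV\subset\R^d\setminus\{0\}$, not concentrated on a hyperplane. We write $z=(x,v)$ and $m=\mu\otimes\rho$. The norm of $L^2(m)$ and the operator norm are both denoted by $\|\cdot\|$. Let
\[
S(x,v)=(x,-v),\qquad Sf=f\circ S,\qquad f_\pm=\tfrac12(f\pm Sf),\qquad \Pi f(x)=\int f(x,v)\rho(\mathrm dv).
\]
We call $f$ even if $f=f_+$ and odd if $f=f_-$.

\subsection{Building blocks}\label{sec:blocks}
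Let $\phi_t$ be the flow of $\dot x=s(x)v$, $\dot v=0$. A \emph{chord} $c$ is a maximal trajectory $t\mapsto z_c(t)$ in $\Omega\times\cV$, up to a shift of time. Differentiation along chords is denoted by $T=s\langle v,\nabla_x\rangle$. Thus $TS=-ST$ and $Tp=-\langle v,A\rangle p$. The following assumption is part of the setting of \cite{BGRS}.

\begin{assumption}\label{ass:ends}\emph{(Ends of chords)}
The function $p$ has a finite limit at both ends of each chord. The limit is zero if $|x|\to\infty$ at that end.
\end{assumption}

An end with positive limit is reached in finite time, because $s$ is bounded below near it. The final ends of this kind form the set $\partial E^+$ and the initial ones form $\partial E^-$. Each end carries the label of its region, the two sets are regarded as disjoint, and $S$ exchanges them. The state space is $E=(\Omega\times\cV)\sqcup\partial E^-$.

Define a measure $\mathfrak n$ on chords by counting the chords with velocity $v$ on the line $y+\R v$, $y\in v^\perp$, and integrating against $|v|\dd y\,\rho(\mathrm dv)$. Fubini's theorem gives
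\begin{equation}\label{eq:chords}
\int F\dd m=\iint (Fp)(z_c(t))\dd t\;\mathfrak n(\mathrm dc).
\end{equation}
The \emph{flux} $\nu^\pm$ is the image of $\mathfrak n$ on $\partial E^\pm$, weighted by the limit of $p$. If the boundary is piecewise smooth, with normal $n$, the area formula identifies $\nu^\pm$ as $|\langle n,v\rangle|\,se^{-\Psi}$ times surface measure times $\rho$. This is the boundary measure of \cite[Proposition 2.7]{BGRS}.\footnote{The factor $e^{-\Psi}$ appears in that proposition and is needed in \cite[Assumption 2.8]{BGRS}, where it is not displayed.}

The process follows the flow between events of three kinds.
\begin{itemize}
\item At a constant rate $\gamma\ge0$ the velocity is redrawn from $\rho$.
\item At a measurable rate $\lambda_\bb(z)\ge0$ the velocity is changed by a Markov kernel $\cQ_\bb$.
\item On reaching $\partial E^+$ the process jumps to $\partial E^-$ by a Markov kernel $\cQ_\partial$.
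\end{itemize}
Any other refreshment allowed in \cite{BGRS} can be included in $(\lambda_\bb,\cQ_\bb)$.

\subsection{Conditions on the interior and at the boundary}\label{sec:cond}
\begin{assumption}\label{ass:rates}\emph{(Rates)}
We have $\lambda_\bb-S\lambda_\bb=\langle v,A\rangle$. The rate $\lambda_\bb$ is integrable in time on compact parts of each chord, ends in $\partial E^\pm$ included.
\end{assumption}

Assumptions~\ref{ass:ends} and~\ref{ass:rates} are in force throughout. We regard $(\Omega,\Psi,s,\rho,\gamma,\lambda_\bb)$ as fixed and let the \emph{pair} $(\cQ_\bb,\cQ_\partial)$ vary. Transitions $z\to z'$ are recorded by the measure $J=J_{\mathrm r}+J_\bb+J_\partial$, where
\[
J_{\mathrm r}=\gamma\, m(\mathrm dz)\delta_x(\mathrm dx')\rho(\mathrm dv'),\qquad
J_\bb=\lambda_\bb(z)m(\mathrm dz)\cQ_\bb(z,\mathrm dz'),\qquad
J_\partial=\nu^+(\mathrm dz)\cQ_\partial(z,\mathrm dz').
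\]
Its mass, the \emph{event rate} $\Lambda=\gamma+\int\lambda_\bb\dd m+\nu^+(\partial E^+)$, does not depend on the pair.

\begin{definition}\emph{(Balance)}
The pair is \emph{balanced} if $z'$ and $Sz$ have the same distribution under each of $J_\bb$ and $J_\partial$. It is \emph{skew-reversible} if both measures are invariant under $(z,z')\mapsto(Sz',Sz)$. The \emph{back-tracking} pair is $\cQ_\bb(z,\cdot)=\delta_{Sz}$, $\cQ_\partial(z,\cdot)=\delta_{Sz}$.
\end{definition}

The back-tracking pair is skew-reversible, and skew-reversible pairs are balanced. In the interior, balance is the usual condition \cite[(2.10)]{BGRS}, and the Zig-Zag and Bouncy Particle reflections are skew-reversible. At the boundary, skew-reversibility is the hypothesis of \cite[Theorem 2.9]{BGRS}, whereas balance says only that $\nu^+\cQ_\partial=\nu^-$.

\subsection{Stationarity and exponential convergence}\label{sec:main}
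Let $q_{ij}$ be the $J_\partial$-mass of the transitions from region $i$ to region $j$. The \emph{flux graph} on $K$ joins $i$ and $j$ if $q_{ij}+q_{ji}>0$. Let $Mf$ be obtained by averaging $f$, with respect to $m$, over each $\Omega_i\times\cV$. Let $Gf$ be obtained by averaging over each connected component of the flux graph. Thus $Gf=\int f\dd m$ for a connected graph, and $G=M$ for the back-tracking pair. For the transition semigroup $P_t$ we define
\[
\trel=\inf\{t\ge0:\|P_t-G\|\le e^{-1}\},
\]
and we write $\tback$ for its value for the back-tracking pair. Exponential convergence means $\trel<\infty$.

For $\gamma>0$ put $\kappa=\gamma+\lambda_\bb+S\lambda_\bb$. Let $\cH$ consist of the bounded measurable complex functions on $\Omega\times\cV$ that are locally absolutely continuous on almost every chord and satisfy
\[
\cT(f):=\int\frac{|Tf|^2}{\kappa}\dd m<\infty .
\]

\begin{definition}\emph{(Chord constant)}
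$C_*\in[1/\gamma,\infty]$ is the smallest constant in this range such that
\begin{equation}\label{eq:CP}
\|f-Mf\|^2\le C_*\,\cE(f),\qquad \cE(f):=\gamma\|f-\Pi f\|^2+\cT(f),\qquad f\in\cH .
\end{equation}
\end{definition}

No boundary condition is imposed on $f$, so $C_*$ does not depend on the pair. The pair enters our bound only through a weighted graph. Call an end in $\partial E^\pm$ \emph{$\tau$-clear} if its chord lasts longer than $\tau$ and $\int\kappa\dd t\le\frac12$ over the time interval of length $\tau$ adjacent to it. Let $q^\tau_{ij}$ be the part of $q_{ij}$ for which both $z$ and $z'$ are $\tau$-clear. Let $\Gamma_\tau\in[0,\infty]$ be the smallest constant such that
\[
\|g-Gg\|^2\le\frac{\Gamma_\tau}{2}\sum_{i,j}q^\tau_{ij}|g_i-g_j|^2
\]
for all bounded $g$ taking a constant value $g_i$ on each region. As $\tau\downarrow0$ we have $q^\tau_{ij}\uparrow q_{ij}$. Hence $\Gamma_\tau<\infty$ for small $\tau$ if $K$ is finite. With one region, $\Gamma_\tau=0$.

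\begin{theorem}\label{thm:main}\emph{(Convergence for all balanced kernels)}
\begin{enumerate}
\item[(i)] For every balanced pair, $m$ is stationary provided that the process started from $m$ almost surely has finitely many events in bounded time intervals. This proviso holds whenever $\Lambda<\infty$.
\end{enumerate}
Suppose now that $\gamma>0$ and $\Lambda<\infty$.
\begin{enumerate}
\item[(ii)] For every balanced pair, every $f\in L^1(m)$ and $m$-almost every starting point, $t^{-1}\int_0^tf(Z_u)\dd u\to Gf(Z_0)$ almost surely. In particular, the sampler is ergodic if and only if its flux graph is connected.
\item[(iii)] If $K$ is finite, then
\[
\trel<\infty\ \text{for every balanced pair}\quad\Longleftrightarrow\quad\tback<\infty\quad\Longleftrightarrow\quad C_*<\infty .
\]
\item[(iv)] For every skew-reversible pair and all $\tau,t>0$,
\[
\|P_t-G\|\le\exp\Big(\frac\pi2-\frac{t}{15\,C_\tau}\Big),\qquad C_\tau:=C_*+6\Gamma_\tau\Big(1+\frac{2C_*}{\tau}\Big).
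\]
Conversely, $C_*\le\max(1/\gamma,\,2\tback)$.
\end{enumerate}
\end{theorem}

With one region, (iv) gives $\trel\le40\,C_*$ for every skew-reversible pair. Up to universal factors, $C_*$ is then the largest value of $\max(\trel,1/\gamma)$ over these pairs, and back-tracking attains it.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Part (i) is proved in Appendix~\ref{app:stat}. \emph{For the rest of Section 2 we assume $\gamma>0$ and $\Lambda<\infty$}, and all pairs are balanced.

By (i) and right continuity of the paths, $P_t$ is a strongly continuous contraction semigroup on $L^2(m)$. Let $L$ be its generator and $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\dd t$. The set $\cC=\{R_\alpha k: k\text{ bounded and measurable}\}$ does not depend on $\alpha>0$ and is a core for $L$.

Since $\kappa\in L^1(m)$, each $f\in\cH$ has $Tf\in L^1(m)$. By \eqref{eq:chords}, $f$ then has a limit at $\nu^\pm$-almost every end, which we take as its boundary value. Write $\Delta f=f(z')-f(z)$ and
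\begin{gather*}
\cB f=\gamma(\Pi f-f)+\lambda_\bb(\cQ_\bb f-f),\qquad \cD(f)=\frac12\int|\Delta f|^2\dd J,\\
\fa(f,g)=-\int (Tf)\,g\dd m-\int\Delta f\;g(z)\dd J .
\end{gather*}
The contribution of $J_{\mathrm r}$ to $\cD$, and the Cauchy--Schwarz inequality, give respectively
\begin{equation}\label{eq:basic}
\gamma\|f_-\|^2\le\gamma\|f-\Pi f\|^2\le\cD(f),\qquad \int\frac{|\cB f|^2}{\kappa}\dd m\le2\cD(f).
\end{equation}

\begin{lemma}\label{lem:form}\emph{(Energy identities)} Let $f,g\in\cH$.
\begin{enumerate}
\item[(a)] We have $\cC\subset\cH$. If $f\in\cC$, then $Lf=Tf+\cB f$ and $\fa(f,g)=-\int (Lf)g\dd m$.
\item[(b)] $\operatorname{Re}\fa(f,\bar f)=\cD(f)$.
\item[(c)] If the pair is skew-reversible, then $\fa(f,Sg)=\fa(g,Sf)$.
\item[(d)] $P_tG=GP_t=G$, and $\cC\cap\ker G$ is a core for $L$ on $\ker G$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:form}. \end{proof}

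\begin{proof}[Proof of (ii)]
A bounded $P_t$-invariant function has a version $f\in\cC$ with $Lf=0$. Then $\cD(f)=0$, so $f=\Pi f$ and $Tf=-\cB f=0$ almost everywhere. Thus $\langle v,\nabla\Pi f\rangle=0$ in distributions for $\rho$-almost every $v$. These $v$ span $\R^d$, so $f=Mf$ almost everywhere, and the boundary values agree too. Now $\cD(f)=0$ forces $f=Gf$. Together with Lemma~\ref{lem:form}(d) this identifies the invariant functions, and Birkhoff's theorem gives the claim.
\end{proof}

The next estimate lets arbitrary portals connect the regions. It uses only the marginals of $J_\partial$.

\begin{proposition}\label{prop:obs}
For all $f\in\cH$ and $\tau>0$, $\ \|f-Gf\|^2\le C_\tau\,(\cD(f)+\cT(f))$.
\end{proposition}
\begin{proof}
Put $h=f-Mf$, so that $\|h\|^2\le C_*(\cD(f)+\cT(f))$. Let $z$ be a $\tau$-clear end, with adjacent time interval $I$. Since $|T\log p|\le\kappa$, we have $p(z)\le2p$ on $I$. Also $|h(z)|\le\tau^{-1}\int_I|h|\dd t+\int_I|Tf|\dd t$. By the Cauchy--Schwarz inequality,
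\[
p(z)|h(z)|^2\le\frac4\tau\int_I|h|^2p\dd t+2\int_I\frac{|Tf|^2}{\kappa}\,p\dd t .
\]
By \eqref{eq:chords}, the integral of $|h|^2$ over the $\tau$-clear ends is at most $4\|h\|^2/\tau+2\cT(f)$, for each of $\nu^+$ and $\nu^-$. These measures are the marginals of $J_\partial$, and $\Delta Mf=\Delta f-h(z')+h(z)$. Therefore
\[
\frac12\sum_{i,j}q_{ij}^\tau|(Mf)_i-(Mf)_j|^2\le3\cD(f)+\frac{12}{\tau}\|h\|^2+6\cT(f).
\]
The result follows from $\|f-Gf\|^2=\|h\|^2+\|Mf-GMf\|^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in (iii) and (iv)]
Assume $C_\tau<\infty$. We use the following result \cite[Theorem 1.3]{Wei}. If $L$ generates a strongly continuous contraction semigroup on a complex Hilbert space, then
\[
\|e^{tL}\|\le e^{\pi/2-\psi t},\qquad \psi=\inf\{\|(i\omega-L)f\|:\ \omega\in\R,\ f\in\operatorname{Dom}L,\ \|f\|=1\}.
\]
We apply it on $\ker G$. Let $f\in\cC\cap\ker G$ with $\|f\|=1$, and put $k=(i\omega-L)f$ and $\eps=\|k\|$. If $\eps>\gamma/4$, then $\eps\ge1/(15C_\tau)$ already. Suppose therefore that $\eps\le\gamma/4$. With $w=k+\cB f$, Lemma~\ref{lem:form} and \eqref{eq:basic} give
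\begin{equation}\label{eq:res}
\cD(f)\le\eps,\qquad \|f_-\|^2\le\frac\eps\gamma,\qquad Tf=i\omega f-w,\qquad \int\frac{|w|^2}{\kappa}\dd m\le\frac{2\eps^2}{\gamma}+4\eps\le6\eps .
\end{equation}
Hence $\cT(f)\le2\omega^2/\gamma+12\eps$, and Proposition~\ref{prop:obs} yields
\begin{equation}\label{eq:low}
1\le C_\tau\,(13\eps+2\omega^2/\gamma).
\end{equation}

\emph{Skew-reversible pairs.} By Lemma~\ref{lem:form}(c), $\fa(f,S\bar f)$ equals its complex conjugate. Take imaginary parts in
\[
\int k\,S\bar f\dd m=i\omega\,(1-2\|f_-\|^2)+\fa(f,S\bar f).
\]
Since $\|f_-\|^2\le\frac14$, we get $|\omega|\le2\eps$, so $2\omega^2/\gamma\le2\eps$. Now \eqref{eq:low} gives $\eps\ge1/(15C_\tau)$. This proves the bound in (iv).

\emph{Balanced pairs, $K$ finite.} We must show $\psi>0$. Otherwise there are $f_n,\omega_n$ as above with $\eps_n\to0$. By \eqref{eq:low}, $\liminf|\omega_n|>0$.

Passing to the modulus removes the frequency. Indeed $|f|=|e^{-i\omega t}f|$ along a chord, so $|T|f||\le|w|$. Also $\cD(|f|)\le\cD(f)$. Proposition~\ref{prop:obs} gives
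\[
\big\||f_n|-G|f_n|\big\|^2\le7C_\tau\eps_n .
\]
The range of $G$ is finite dimensional. Along a subsequence, $|f_n|$ thus converges in $L^2(m)$ to a function $g$ that is constant on each region and has $\|g\|=1$.

Let $U$ be the set of $z$ whose chord continues beyond time $t_0$, with $\int_0^{t_0}\kappa(\phi_tz)\dd t\le\frac12$. Fix $t_0>0$ so small that $U$ has positive measure in every region. By \eqref{eq:chords}, $\int_UF\circ\phi_t\dd m\le2\int F\dd m$ for $F\ge0$ and $0\le t\le t_0$. Integrating $Tf=i\omega f-w$ along the flow and using \eqref{eq:res}, we obtain
\[
\|1_U(f\circ\phi_t-e^{i\omega t}f)\|^2\le\frac12\int_0^{t_0}\!\!\int_U\frac{|w|^2}{\kappa}\circ\phi_u\dd m\dd u\le6t_0\eps .
\]
Since $TSf=-i\omega Sf+Sw$, the same bound holds with $(Sf,-\omega)$ in place of $(f,\omega)$. Subtracting, and using $\|f-Sf\|\le2\sqrt{\eps/\gamma}$, gives
\[
|\sin\omega t|\;\|1_Uf\|\le\sqrt{6t_0\eps}+(1+\sqrt2)\sqrt{\eps/\gamma}.
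\]
With $t=\min(t_0,\pi/(2|\omega_n|))$ the sine stays away from zero. Hence $1_Uf_n\to0$, so $g=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the converse in (iii) and (iv)]
Consider the back-tracking pair and suppose $\tback<\infty$. Both sides of \eqref{eq:CP} are additive over real and imaginary parts, and over even and odd parts. Odd functions satisfy $\cE(u)\ge\gamma\|u\|^2$. It therefore suffices to show $\|u\|^2\le2\tback\cE(u)$ for real even $u\in\cH$ with $Mu=0$.

Put $f=R_\alpha u$. Then $\|f\|\le\int_0^\infty\|P_tu\|\dd t\le2\tback\|u\|$, and so $\cD(f)\le\int uf\dd m\le2\tback\|u\|^2$. Under $J_\bb+J_\partial$ we have $\Delta u=0$ and $\Delta f=-2f_-(z)$. Consequently
\begin{align*}
\fa(f,u)=\fa(u,Sf)&=\int(Tu)f_-\dd m+\gamma\int(u-\Pi u)(f_+-\Pi f_+)\dd m,\\
\cD(f)&\ge\int\kappa f_-^2\dd m+\gamma\|f_+-\Pi f_+\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality,
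\[
\|u\|^2-\alpha\int fu\dd m=\fa(f,u)\le\sqrt{\cE(u)\cD(f)}\le\sqrt{2\tback\,\cE(u)}\;\|u\| .
\]
Let $\alpha\downarrow0$. This completes (iv), and also (iii), since the back-tracking pair is balanced.
\end{proof}

\subsection{Back-tracking maximises the variance}\label{sec:peskun}
Velocity reversal is described as undesirable in \cite[Remark 2.10]{BGRS}. The next result makes this exact, with no loss of constants and in the presence of portals.

\begin{theorem}\label{thm:peskun}
For a balanced pair, write $J=J_0+J_1$, where $0\le J_1\le J_\bb+J_\partial$ and $J_0$ is invariant under $(z,z')\mapsto(Sz',Sz)$. Let $\tilde R_\alpha$ be the resolvent of the sampler in which each transition $z\to z'$ of $J_1$ is replaced by $z\to Sz$. Then, for every real even $k\in L^2(m)$ and $\alpha>0$,
\[
\int kR_\alpha k\dd m\le\int k\tilde R_\alpha k\dd m .
\]
\end{theorem}

If both samplers converge exponentially to $m$ and $k$ has mean zero, the limit $\alpha\downarrow0$ orders the asymptotic variances. A typical $J_0$ consists of the refreshments and the accepted crossings and teleportations. Then $J_1$ consists of all reflections.

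\begin{proof}
By density we may take $k$ bounded. The modified pair is skew-reversible and has the same space $\cH$. Let $\tilde\fa$ be its form and put $\mathfrak b(f,g)=\tilde\fa(f,g)+\alpha\int fg\dd m$. Set
\[
f=R_\alpha k,\qquad\tilde f=\tilde R_\alpha k,\qquad h=f-\tilde f,\qquad\xi=f(z')-f(Sz).
\]
For $g\in\cH$ we have $\tilde\fa(f,g)-\fa(f,g)=\int\xi\,g(z)\dd J_1$. Lemma~\ref{lem:form}(a) then gives $\mathfrak b(h,g)=\int\xi\,g(z)\dd J_1$. As $k$ is even, Lemma~\ref{lem:form}(c) gives
\[
\int kh\dd m=\mathfrak b(\tilde f,Sh)=\mathfrak b(h,S\tilde f)=\mathfrak b(h,Sf)-\mathfrak b(h,Sh).
\]
Under $J_1=J-J_0$, the points $z'$ and $Sz$ have the same distribution. Hence $\mathfrak b(h,Sf)=-\frac12\int\xi^2\dd J_1$. Finally, by Lemma~\ref{lem:form}(c) and (b),
\[
\mathfrak b(h,Sh)=\mathfrak b(h_+,h_+)+\mathfrak b(h_-,h_-)-2\mathfrak b(h,h_-)
\ge\int\big(2h_-(z)^2-2\xi h_-(z)\big)\dd J_1\ge-\frac12\int\xi^2\dd J_1 .
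\]
Thus $\int kh\dd m\le0$.
\end{proof}

\subsection{Geometric conditions}\label{sec:geom}
A \emph{scale} on $\Omega_i$ is a $1$-Lipschitz function $\delta$ with $0<\delta\le\dist(\cdot,\partial\Omega_i)$, such that $\delta|\nabla\Psi|$ is bounded and $\delta^2\kappa/s^2$ is bounded for $v$ in bounded sets.

\begin{proposition}\label{prop:scale}
Let $K$ be finite. Then $C_*<\infty$ if each region has a scale $\delta$ such that
\begin{equation}\label{eq:IP}
\inf_{c\in\R}\int_{\Omega_i}(g-c)^2\dd\mu\le C\int_{\Omega_i}\delta^2|\nabla g|^2\dd\mu\qquad\text{for all bounded smooth }g .
\end{equation}
Inequality \eqref{eq:IP} holds if there is a locally Lipschitz vector field $b$ with $|b|\le C\delta$ and
\begin{equation}\label{eq:drift}
W:=\dv b-\langle b,\nabla\Psi\rangle\ge c_0>0\quad\text{almost everywhere outside a compact subset of }\Omega_i .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{app:scale}. \end{proof}

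This covers repelling walls, where the density vanishes. Let $\Omega_i$ be bounded and convex, $s=1$, $\delta=\dist(\cdot,\partial\Omega_i)$ and $\lambda_\bb\le C|v||\nabla\Psi|$. Suppose that $\Psi$ is the sum of a convex and a Lipschitz function, with $\delta|\nabla\Psi|$ bounded. Fix $x_0\in\Omega_i$ and take $b=\delta(x)(x_0-x)$. Concavity of $\delta$ and monotonicity of convex gradients give $W\ge\delta(x_0)-C\delta(x)$, which implies \eqref{eq:drift}.

A bounded domain $D$ is a \emph{John domain} if there are $x_0\in D$ and $c>0$ such that each point is joined to $x_0$ by a unit-speed curve $\sigma$ in $D$ with $\dist(\sigma(t),\partial D)\ge ct$. Bounded Lipschitz domains are examples.

The \emph{separation property} of Buckley and Koskela \cite{BK} is weaker. It asks for $x_0\in D$, $c\ge1$ and a curve $\sigma$ from each point to $x_0$ with the following property. For every $t$, the boundary of the ball $B=B(\sigma(t),c\dist(\sigma(t),\partial D))$ separates $\sigma([0,t])\setminus B$ from $x_0$ in $D$. Every finitely connected plane domain has this property \cite{BK,JK}.

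\begin{theorem}\label{thm:john}
Suppose that there are finitely many regions, all bounded, that $\Psi$, $\nabla\Psi$ and $1/s$ are bounded, and that $\lambda_\bb\le C(1+|v|)$.
\begin{enumerate}
\item[(a)] If all regions are John domains, then every balanced pair converges exponentially.
\item[(b)] Let $d\ge2$ and let $\rho$ be rotation invariant. If some region has the separation property but is not a John domain, then the back-tracking pair does not converge exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The function $\delta=\dist(\cdot,\partial\Omega_i)$ is a scale. With this $\delta$ and Lebesgue measure, \eqref{eq:IP} holds on every John domain \cite{HS}. As $\Psi$ is bounded, it holds for $\mu$. Apply Proposition~\ref{prop:scale} and Theorem~\ref{thm:main}(iii).

(b) Let the region $D$ have the separation property and suppose $C_*<\infty$. By Theorem~\ref{thm:main}(iii), it suffices to show that $D$ is John. For a ball $B$, let $E_B$ be the union of the components of $D\setminus B$ that do not contain $x_0$. By \cite[Theorem 3.4]{JK}, $D$ is John if $|E_B|\le Cr^d$ for all $B=B(y,r)$ with $y\in D$ and $r\ge\dist(y,\partial D)$.

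Put $r_0=\dist(x_0,\partial D)$. The bound is trivial for $r\ge r_0/4$. For smaller $r$, the ball $B(x_0,r_0/2)$ misses $B$ and hence misses $E_B$. Define
\[
f(x,v)=1_{E_B}(x)\,1\{(x+\R v)\cap B=\emptyset\},\qquad \theta(x)=\rho\{v:(x+\R v)\cap B\ne\emptyset\}.
\]
The function $f$ is constant on every chord, so $\cE(f)=\gamma\int_{E_B}\theta(1-\theta)\dd\mu$. It is an indicator that vanishes over $B(x_0,r_0/2)$. Therefore
\[
\|f-Mf\|^2\ge\frac{\mu(B(x_0,r_0/2))}{\mu(D)}\int_{E_B}(1-\theta)\dd\mu .
\]
Rotation invariance gives $\theta(x)\le C(r/|x-y|)^{d-1}$. From \eqref{eq:CP} and rearrangement,
\[
|E_B|\le C\int_{E_B}\theta\dd x\le C'r^{d-1}|E_B|^{1/d},
\]
which is the required bound.
\end{proof}

\section{Applications}\label{sec:app}
In both applications $s=1$, $\gamma>0$, and $\rho$ is either standard Gaussian or uniform on $\{-1,1\}^d$.

\subsection{Convex bodies}
Let $\mu$ be uniform on a bounded open convex set $\Omega$ containing a ball of radius $r$, and let $\lambda_\bb=0$. Then $\Lambda<\infty$. Let $C_P$ be the best constant in $\Var_\mu g\le C_P\int|\nabla g|^2\dd\mu$.

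\begin{theorem}\label{thm:convex}
There are universal constants $c,C,d_0>0$ with the following properties. Every balanced boundary kernel converges exponentially, and every kernel satisfying skew detailed balance has
\[
\trel\le C\,C_P\Big(\gamma+\frac{d^2}{\gamma r^2}\Big).
\]
For $\Omega=(-1,1)^d$ and $d\ge d_0$, we have $\tback\ge c\,(\gamma+d^2/\gamma)$ for all $\gamma>0$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:convex}. \end{proof}

The cube has $C_P=4/\pi^2$ and $r=1$, so both terms of the upper bound are sharp. The choice $\gamma=d/r$ gives $\trel=O(d\,C_P/r)$ for all these kernels. Specular reflection with Gaussian velocities achieves $O(\sqrt{C_P})$ in smooth convex domains \cite{EL}. The cube shows that no such dimension-free bound follows from skew detailed balance alone.

\subsection{Hard-sphere models}
Following \cite[Section 3.2]{BGRS}, take $N\ge2$ spheres in $\R^n$, $n\ge2$, with radii $r_i>0$. Thus $d=nN$ and
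\[
\Omega=\{x:|x^{(i)}-x^{(j)}|>r_i+r_j\text{ for all }i\ne j\},\qquad\Psi(x)=\tfrac\beta2|x|^2+\text{const},\quad\beta>0 .
\]
Assume $\lambda_\bb\le C|v|(1+|x|)$, as holds for the Bouncy Particle and Zig-Zag samplers.

\begin{theorem}\label{thm:spheres}
For all $N$, $\beta$ and radii, every balanced pair gives a sampler that is non-explosive from $m$-almost every point and converges exponentially to $m$ in $L^2(m)$.
\end{theorem}
\begin{proof}
The Gaussian factor makes $\Lambda$ finite. The set $\Omega$ is connected. Indeed, two configurations can be joined by a path of configurations with distinct centres, a large dilation moves this path into $\Omega$, and dilations by factors above one preserve $\Omega$. It remains to check \eqref{eq:drift}.

Put $x^{ij}=x^{(i)}-x^{(j)}$, $\delta_{ij}=(|x^{ij}|-r_i-r_j)/\sqrt2$ and $\delta_0=(1+|x|^2)^{-1/2}$. The minimum $\delta$ of $\delta_0$ and all $\delta_{ij}$ is a scale. With $\varphi(y)=y/\sqrt{1+|y|^2}$, define
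\[
u^{(i)}(x)=\sum_k\varphi(x^{ik}),\qquad a=1+\sup|u|,\qquad e(x)=u(x)-\frac{a\,x}{\sqrt{R^2+|x|^2}},\qquad b=\delta e .
\]
The field $u$ pushes the spheres apart, and the second term of $e$ draws them to the origin. The field $e$ and its derivatives are bounded, and
\[
W=\langle e,\nabla\delta\rangle+\delta Y,\qquad Y=\dv e-\beta\langle e,x\rangle .
\]

Where $\delta=\delta_{ij}$, we have $r_i+r_j\le|x^{ij}|\le r_i+r_j+\sqrt2$. Since $\varphi$ is the gradient of a convex function, every term of
\[
\langle u^{(i)}-u^{(j)},x^{ij}\rangle=\sum_k\langle\varphi(x^{ik})-\varphi(x^{jk}),x^{ij}\rangle
\]
is non-negative. The term $k=j$ is bounded below by a positive constant. The second term of $e$ contributes $O(1/R)$ to $\langle e,\nabla\delta_{ij}\rangle$. We can thus fix $R$ so that $\langle e,\nabla\delta\rangle\ge c_1>0$ almost everywhere on each set $\{\delta=\delta_{ij}\}$.

For $R'$ large and $|x|\ge R'$ we have $Y\ge\beta|x|/2$. There, $W\ge c_1$ if $\delta=\delta_{ij}$, and $W\ge\beta/4$ if $\delta=\delta_0$. For $|x|\le R'$ and $\delta$ small enough, $\delta$ equals some $\delta_{ij}$ and $W\ge c_1/2$. The remaining points lie in a compact subset of $\Omega$. Proposition~\ref{prop:scale} and Theorem~\ref{thm:main} finish the proof.
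\end{proof}

\section{Discussion}\label{sec:disc}
Several questions remain open.

First, Theorem~\ref{thm:main}(iii) decides when all kernels converge exponentially. If $C_*=\infty$, a well-chosen kernel may still do so, and we have not characterised those kernels.

Second, the explicit rate uses skew-reversibility. For other balanced pairs we obtain a positive rate without a formula. We have also not tracked the dependence of the hard-sphere rate on $N$.

Finally, our convergence results require a finite event rate and full refreshment at a rate bounded below. They give exponential decay of the $\chi^2$ divergence from square-integrable initial densities, but no rate from a single point. The sticky extension in \cite[Section 2.5]{BGRS} is not treated here.

\appendix
\section{Theoretical results}\label{app}
\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:stat}
Put $\lambda=\gamma+\lambda_\bb$, and let $\cQ$ be the combined kernel of the interior events. Along a chord, $p'=-(\lambda-S\lambda)p$, so $\exp(-\int_t^u\lambda)\le p(u)/p(t)$. An event therefore occurs almost surely before any end at which $p$ tends to zero. The process is thus defined up to the limit of its event times $t_n$, where we kill it.

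Fix $\alpha>0$ and put $e(t,u)=\exp(-\int_t^u(\alpha+\lambda))$. On a chord with initial time $a\ge-\infty$, the equation $p'+(\alpha+\lambda)p=(\alpha+S\lambda)p$ gives
\begin{equation}\label{eq:duhamel}
p(u)=p(a+)e(a,u)+\int_a^u(\alpha+S\lambda)(t)\,p(t)\,e(t,u)\dd t .
\end{equation}
This also holds when $u$ is a final end in $\partial E^+$. Define the kernels
\[
U_\alpha F(z)=\mathbb E_z\int_0^{t_1}e^{-\alpha t}F(Z_t)\dd t,\qquad N_\alpha F(z)=\mathbb E_z\big[e^{-\alpha t_1}F(Z_{t_1})\big],
\]
and the measure $\eta=(\alpha+S\lambda)m+\nu^-$. Integrating \eqref{eq:duhamel} by means of \eqref{eq:chords} shows that $\eta U_\alpha=m$. At the final ends it shows that, from $\eta$, the discounted measure of boundary hits that precede every other event is $\nu^+$. By balance,
\[
\eta N_\alpha=(\lambda m)\cQ+\nu^+\cQ_\partial=(S\lambda)m+\nu^- .
\]
Thus $\eta=\alpha m+\eta N_\alpha$, and iteration gives $\alpha\sum_{n\ge0}mN_\alpha^n\le\eta$. As $R_\alpha=\sum_nN_\alpha^nU_\alpha$, we obtain $\alpha mR_\alpha\le m$.

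If $t_n\to\infty$ almost surely, both sides are probability measures, so they are equal for all $\alpha$. Uniqueness of Laplace transforms, applied to a countable generating algebra, gives $mP_t=m$ for almost every $t$. Every $t>0$ is a sum of two such times, so $m$ is stationary.

If $\Lambda<\infty$, then $\alpha\,\mathbb E_m\sum_ne^{-\alpha t_n}\le\eta(E)=\alpha+\Lambda<\infty$. Hence $t_n\to\infty$ almost surely. \qed

\subsection{Proof of Lemma~\ref{lem:form}}\label{app:form}
(a) Let $f=R_\alpha k$ with $k$ bounded, and set $f=\cQ_\partial f$ on $\partial E^+$. Conditioning on the first event gives, for $t<u$ on a chord with its ends in $\partial E^\pm$ included,
\[
f(t)=e(t,u)f(u)+\int_t^ue(t,t')\,(k+\lambda\cQ f)(t')\dd t' .
\]
So $f$ is locally absolute continuous up to these ends, and $Tf+\cB f=\alpha f-k=Lf$. In particular $|Tf|\le C\kappa$, and $f\in\cH$. The contribution of $J_\partial$ to $\fa(f,g)$ vanishes because $f=\cQ_\partial f$ on $\partial E^+$. This proves (a).

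For $F\in\cH$ we have $T(pF)=p\,(TF-(\lambda_\bb-S\lambda_\bb)F)$. Integrating over the chords and using balance gives
\begin{equation}\label{eq:green}
\int TF\dd m=\int(\lambda_\bb-S\lambda_\bb)F\dd m+\int F\dd\nu^+-\int F\dd\nu^-=-\int\Delta F\dd J .
\end{equation}

(b) Apply \eqref{eq:green} to $F=|f|^2$ and use $\Delta|f|^2-2\operatorname{Re}(\Delta f\,\bar f(z))=|\Delta f|^2$.

(c) Since $TS=-ST$, applying \eqref{eq:green} to $F=f\,Sg$ gives
\[
\fa(f,Sg)-\fa(g,Sf)=\int\big[f(z')g(Sz')-f(Sz)g(z)+f(Sz)g(z')-f(z')g(Sz)\big]\dd J .
\]
The map $(z,z')\mapsto(Sz',Sz)$ preserves $J$ and changes the sign of the integrand.

(d) Let $g$ be the indicator of a component of the flux graph. Then $Tg=0$, and $\Delta g=0$ holds $J$-almost everywhere. By \eqref{eq:green} with $F=fg$, we get $\int(Lf)g\dd m=0$ for all $f\in\cC$. Thus $P_t^*g=g$. A Hilbert space contraction has the same fixed vectors as its adjoint, so also $P_tg=g$. Hence $P_tG=GP_t=G$. Bounded functions are dense in $\ker G$, and $R_1$ maps them into $\cC\cap\ker G$, which is therefore a core. \qed

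\subsection{Proof of Proposition~\ref{prop:scale}}\label{app:scale}
Fix a region. Constants may depend on the region but not on the functions.

\emph{A Whitney cover.} Choose a maximal disjoint family of balls $B(x_n,\delta_n/100)$, where $\delta_n=\delta(x_n)$. Put $B_n=B(x_n,\delta_n/10)$ and $B_n^*=B(x_n,\delta_n/2)$. Since $\delta$ is $1$-Lipschitz, the balls $B(x_n,\delta_n/20)$ cover $\Omega_i$, and the $B_n^*$ are locally finite with bounded overlap. If $B_l$ meets $B_n$, then $\frac9{11}\le\delta_l/\delta_n\le\frac{11}9$ and $B_l\subset B_n^*$. On $B_n^*$, both $\delta$ and $e^{-\Psi}$ are uniformly comparable to their values at $x_n$. Take a partition of unity $\chi_n\in C_c^\infty(B_n)$ with $|\nabla\chi_n|\le C/\delta_n$.

\emph{A local inequality.} Let $f\in\cH$ be real, $g=\Pi f$ and $B=B_n^*$. Write $g_B$ for the Lebesgue mean of $g$ on $B$. By Bogovskii's theorem on the unit ball \cite{Bog} and scaling, there is $F\in H_0^1(B;\R^d)$ with
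\[
\dv F=g-g_B,\qquad\|\nabla F\|_{L^2(B)}+\delta_n^{-1}\|F\|_{L^2(B)}\le C\|g-g_B\|_{L^2(B)} .
\]
Choose $v_0$ so that $\Sigma=\int_{|v|\le v_0}vv^\top\dd\rho$ is invertible, and put $h=1_{\{|v|\le v_0\}}\langle\Sigma^{-1}v,F\rangle$. Then $\Pi\langle v,\nabla_xh\rangle=\dv F$. Integration by parts gives
\[
\int_B(g-g_B)^2\dd x=\iint(g-f)\langle v,\nabla_xh\rangle\dd x\dd\rho-\iint h\,\frac{Tf}{s}\dd x\dd\rho .
\]
The Cauchy--Schwarz inequality and the bound $\delta^2/s^2\le C/\kappa$ for $|v|\le v_0$ yield
\begin{equation}\label{eq:local}
\int_B(g-g_B)^2\dd x\le C\iint_{B\times\cV}\Big(\gamma(f-g)^2+\frac{(Tf)^2}{\kappa}\Big)\dd x\dd\rho .
\end{equation}

\emph{Patching.} The function $\tilde g=\sum_l\chi_lg_{B_l}$ is bounded and smooth. On $B_n$ we have $\tilde g-g_{B_n^*}=\sum_l\chi_l(g_{B_l}-g_{B_n^*})$, where only the balls that meet $B_n$ contribute. By Jensen's inequality,
\[
\int_{B_n}\big((g-\tilde g)^2+\delta^2|\nabla\tilde g|^2\big)\dd x\le C\int_{B_n^*}(g-g_{B_n^*})^2\dd x .
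\]
Multiply by $e^{-\Psi(x_n)}$, use \eqref{eq:local}, and sum over $n$. This gives
\[
\int_{\Omega_i}\big((g-\tilde g)^2+\delta^2|\nabla\tilde g|^2\big)\dd\mu\le C\cE(f).
\]
Now apply \eqref{eq:IP} to $\tilde g$, add $\|f-g\|^2$, and sum over the regions. We obtain \eqref{eq:CP} with a finite constant.

\emph{The drift condition.} Let $U$ be a connected Lipschitz open set that contains the exceptional compact set and has compact closure in $\Omega_i$. Then $c_0\le W+c'1_U$ for some $c'$. Let $g\in L^2(\mu)\cap H^1_{\rm loc}$ with $\delta\nabla g\in L^2(\mu)$, and put $\zeta_l=\sum_{n\le l}\chi_n$. With all integrals over $\Omega_i$,
\[
\int\zeta_lg^2W\dd\mu=-\int\big(2\zeta_l\,g\langle b,\nabla g\rangle+g^2\langle b,\nabla\zeta_l\rangle\big)\dd\mu .
\]
The functions $\langle b,\nabla\zeta_l\rangle$ are uniformly bounded and tend to zero pointwise. Hence
\begin{equation}\label{eq:hardy}
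c_0\int g^2\dd\mu\le c'\int_Ug^2\dd\mu+2\int|g|\,|b|\,|\nabla g|\dd\mu .
\end{equation}
Subtract from $g$ its mean on $U$. The Poincar\'e inequality on $U$, where $\delta$ is bounded below, and Young's inequality give \eqref{eq:IP}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Here $C$ and $c$ denote universal constants, and $B(0,r)\subset\Omega$. By Theorem~\ref{thm:main} it suffices to estimate $C_*$.

\emph{A weighted Poincar\'e inequality.} We need a truncated form of the improved Poincar\'e inequality of \cite{KV}. Let $|x|_\Omega$ be the gauge of $\Omega$, and set
\[
\delta(x)=r\min\Big(1-|x|_\Omega,\frac1{4d}\Big),\qquad b=-\frac{\delta(x)}r\,x,\qquad U=\Big(1-\frac1{4d}\Big)\Omega .
\]
The function $\delta$ is $1$-Lipschitz and vanishes on $\partial\Omega$. We have $\dv b=-\frac14$ on $U$, and $\dv b=|x|_\Omega-d(1-|x|_\Omega)\ge\frac12$ outside $U$. Thus \eqref{eq:hardy} holds with $c_0=\frac12$ and $c'=\frac34$.

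An isotropic convex body lies in a ball of radius $d+1$ \cite[Theorem 4.1]{KLS}, and the covariance of $\mu$ is at most $C_PI$. So $2r\le\operatorname{diam}\Omega\le4d\sqrt{C_P}$, and $|b|\le4d\sqrt{C_P}\,\delta/r$. The Poincar\'e constant of $U$ is at most $C_P$, and $\delta=r/(4d)$ on $U$. Therefore \eqref{eq:hardy} gives
\begin{equation}\label{eq:convIP}
\Var_\mu H\le C\,\frac{d^2C_P}{r^2}\,\|\delta\nabla H\|^2,\qquad H\in L^2(\mu)\cap H^1_{\rm loc}(\Omega).
\end{equation}

\emph{The upper bound.} For real $f\in\cH$ put $g=\Pi f$, $a=\Pi(v\,Tf)$ and $\Theta=\Pi((vv^\top-I)f)$. Then $\nabla g=a-\dv\Theta$ in distributions on $\Omega$. With the Hilbert--Schmidt norm on matrices, Bessel's inequality gives
\[
\|a\|^2\le\|Tf\|^2=\gamma\cT(f),\qquad\|\Theta\|^2\le2\|f-g\|^2 .
\]
Extend $\Theta$ by zero to $\R^d$. With $e=\xi/|\xi|$, define a function $\vartheta$ and an antisymmetric matrix field $\Xi$ by their Fourier transforms
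\[
\hat\vartheta=e^\top\hat\Theta e,\qquad\hat\Xi=\hat\Theta ee^\top-ee^\top\hat\Theta .
\]
Then $\dv\Theta=\nabla\vartheta+\dv\Xi$, and $\|\vartheta\|,\|\Xi\|\le\|\Theta\|$ by Plancherel's theorem. So $H=g+\vartheta$ satisfies $\nabla H=a-\dv\Xi$ in $\Omega$.

The next step is modelled on \cite{Zs}. Replace $\delta$ by $\max(\delta-\eps,0)$, which has compact support in $\Omega$, and mollify $H$, $a$ and $\Xi$. Since $\Xi$ is antisymmetric, the Hessian of $H$ drops out on integrating by parts:
\[
\int\delta^2|\nabla H|^2\dd\mu=\int\delta^2\langle\nabla H,a\rangle\dd\mu+2\int\delta\,\langle\nabla H,\Xi\nabla\delta\rangle\dd\mu .
\]
Hence $\|\delta\nabla H\|\le\frac r{4d}\|a\|+2\|\Xi\|$. Removing the mollifier and letting $\eps\downarrow0$ shows that the original $H$ lies in $H^1_{\rm loc}$ and satisfies this bound. Combine it with \eqref{eq:convIP} and $d^2C_P/r^2\ge\frac14$. We get
\[
\Var_mf\le\|f-g\|^2+2\|\vartheta\|^2+2\Var_\mu H\le C\,C_P\Big(\gamma\cT(f)+\frac{d^2}{r^2}\|f-g\|^2\Big).
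\]
Thus $C_*\le C\,C_P(\gamma+d^2/(\gamma r^2))$.

\emph{The cube.} The function $f=x_1$ has variance $\frac13$ and $\cE(f)=1/\gamma$. So $C_*\ge\gamma/3$.

Next let $f$ be the first coordinate of the midpoint of the chord through $(x,v)$. Then $Tf=0$ and $f=x_1+\frac12v_1(t_+-St_+)$, where $t_+$ is the exit time from the cube. Let $t_j$ be the exit time of coordinate $j$ from $(-1,1)$. Under $m$, the times $t_2,\dots,t_d$ and the velocity $v_1$ are independent. For both velocity laws,
\[
m(t_j>t)=\int\max(1-t|v_j|/2,\,0)\dd\rho\le(1+ct)^{-1},\qquad t\ge0 .
\]
Since $t_+\le\min_{j\ge2}t_j$, for $d\ge4$ we have
\[
\|f-\Pi f\|^2\le\|f-x_1\|^2\le\|v_1t_+\|^2\le\int_0^\infty\frac{2t\dd t}{(1+ct)^{d-1}}\le\frac C{d^2}.
\]
For large $d$ it follows that $\Var_mf\ge\frac14$ and $C_*\ge cd^2/\gamma>1/\gamma$. Theorem~\ref{thm:main}(iv) then gives $\tback\ge C_*/2\ge c\,(\gamma+d^2/\gamma)$. \qed

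\end{document}
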